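\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\M}{\mathcal{M}}
\newcommand{\NX}{n_\mathrm{x}}
\newcommand{\NU}{n_\mathrm{u}}
\newcommand{\NY}{n_\mathrm{y}}

\title{\bf A short proof for the full-rank ALPV to LFR transformation:\\
minimality, input-output equivalence and isomorphism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A discrete-time Affine Linear Parameter-Varying (ALPV) model can be turned into a Linear Fractional Representation (LFR) by full-rank factorization of its coefficient matrices. Alkhoury, Petreczky and Merc\`ere showed that this transformation preserves, in both directions, $(i)$ minimality, $(ii)$ input-output equivalence, understood formally on the LFR side, and $(iii)$ isomorphism. We give a short, self-contained proof of their theorem. We work in their setting (zero initial state, unconstrained scheduling signal) and allow blocks of size zero. The original proof of $(i)$ passes through the reachability and observability criteria of both model classes. We replace this by one rank inequality: an ALPV model with the fewest states also has coefficient matrices of the smallest ranks. No realization theory of LFRs is needed.
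\end{abstract}

\section{INTRODUCTION}

Many robust control methods expect the plant to be given as a Linear Fractional Representation (LFR) \cite{ZDG}, while identification methods often deliver an Affine Linear Parameter-Varying (ALPV) model. One passes from the second form to the first by factorizing the coefficient matrix of each scheduling variable \cite{Verdult}. Neither the identified model nor the factorizations are unique, so one needs to know how these choices affect the resulting LFR.

The answer is the main theorem of Alkhoury, Petreczky and Merc\`ere \cite[Theorem~4]{APM}. If the factorizations have full rank, then minimality, input-output equivalence and isomorphism of discrete-time ALPV models correspond to minimality, formal input-output equivalence and isomorphism of the LFRs. The substantial part is minimality. Its proof in \cite{APM} imports two theorems, which characterize minimal LFRs \cite{BGM} and minimal ALPV models \cite{PMT,PTM} by reachability and observability. It then compares the two families of reachability matrices by an induction, and appeals to a similar argument for observability.

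In this paper we count dimensions instead. The LFR calculated from a model with $\NX$ states and scheduling coefficients $S_1,\dots,S_q$ has dimension
\[
\NX+\rank S_1+\dots+\rank S_q .
\]
Two observations then suffice. First, an ALPV model can be read off from \emph{any} LFR by ignoring some of its blocks, and this operation respects equivalence. Every competing LFR is therefore at least as large as the above sum for some equivalent ALPV model. Second, a model which minimizes the first term of the sum minimizes every other term too. This follows from a single matrix identity. The proof uses neither the LFR minimality criterion nor the induction. From the ALPV criterion it keeps only the easy half, that unreachable or unobservable states can be deleted, which is proved where it is used.

\medskip\noindent\textbf{Related work}
The theorem is due to \cite{APM}, and so is the idea of treating equivalence by matching the coefficients of the LFR with Markov parameters. Our contribution is the proof of the minimality statement. We also write out the other two statements, of which \cite{APM} sketches one and leaves the other to the reader. The later paper \cite{PAM} treats functionally affine models, again by means of both realization theories. Our tools are classical. Markov parameters of ALPV models are studied in \cite{PMT,PTM}, and bounding ranks by factoring a Hankel matrix goes back to \cite{HK,Fliess}. Minimal LFRs were related to minimal representations of formal power series in \cite{BD,Beck}, and their block sizes are expressed as Hankel ranks in \cite{BGM}. The matrix in \eqref{eq:hankel} below is a Hankel matrix of this kind. No result of these works is assumed in our proofs.

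\medskip\noindent\textbf{Outline of the paper}
Section~\ref{sec:setup} fixes the definitions and isolates the difficulty. Section~\ref{sec:main} states the theorem and the two lemmas behind it, and Section~\ref{sec:conclusion} sums up. The proofs are given in full in the Appendix.

\section{The setting: LFRs, ALPV models and the passage between them}\label{sec:setup}

All models have the same numbers $\NU$ of inputs, $\NY$ of outputs and $q\ge1$ of scheduling variables. A \emph{word} is a finite sequence of letters from $\{0,\dots,q\}$, and $\epsilon$ is the empty word. The data of a primed model are primed. We use the definitions of \cite{APM} with two changes: the blocks of an LFR are numbered from $0$ rather than from $1$, and state spaces and blocks may have dimension zero. Remark~\ref{rem:zero} deals with positive block sizes.

\subsection{LFR models}

\begin{Definition}[LFR]
An LFR $\M$ consists of block sizes $n_0,\dots,n_q$ and matrices
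\[
F_{ij}\in\mathbb{R}^{n_i\times n_j},\quad G_i\in\mathbb{R}^{n_i\times \NU},\quad
H_i\in\mathbb{R}^{\NY\times n_i},\quad D\in\mathbb{R}^{\NY\times\NU}\qquad(0\le i,j\le q).
\]
Its dimension is $\dim\M=n_0+\dots+n_q$. Its \emph{formal input-output map} is the function on words given by $Y_\M(\epsilon)=D$, $Y_\M(i)=H_iG_i$ and
\begin{equation}\label{eq:Y}
Y_\M(i_1\cdots i_k)=H_{i_k}F_{i_ki_{k-1}}\cdots F_{i_2i_1}G_{i_1}\qquad(k\ge2).
\end{equation}
\end{Definition}

Thus $Y_\M$ lists the coefficients of $D+H\Delta(I-F\Delta)^{-1}G$, where $\Delta=\diag(\delta_0I_{n_0},\dots,\delta_qI_{n_q})$, as a power series in noncommuting variables $\delta_i$. We call $\M$ and $\M'$ \emph{formally input-output equivalent}, and write $\M\sim\M'$, if $Y_\M=Y_{\M'}$. The LFR $\M$ is \emph{minimal} if $\dim\M\le\dim\M'$ for every LFR $\M'\sim\M$. An \emph{isomorphism} from $\M$ to $\M'$ is a family of invertible matrices $T_0,\dots,T_q$ such that, for all $i,j$,
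\[
F'_{ij}=T_iF_{ij}T_j^{-1},\qquad G'_i=T_iG_i,\qquad H'_i=H_iT_i^{-1},\qquad D'=D .
\]

\subsection{ALPV models}

An ALPV model $\Sigma$ of dimension $\dim\Sigma=\NX$ is a system
\begin{equation}\label{eq:alpv}
\begin{bmatrix}x(t+1)\\ y(t)\end{bmatrix}
=\sum_{i=0}^q p_i(t)\,S_i\begin{bmatrix}x(t)\\ u(t)\end{bmatrix},
\qquad S_i=\begin{bmatrix}A_i&B_i\\ C_i&D_i\end{bmatrix},\qquad x(0)=0,
\end{equation}
with $x(t)\in\mathbb{R}^{\NX}$, $u(t)\in\mathbb{R}^{\NU}$ and $y(t)\in\mathbb{R}^{\NY}$. Here $p_0(t)=1$, and the scheduling signals $p_1,\dots,p_q$ are arbitrary real sequences. We call $\Sigma$ and $\Sigma'$ \emph{input-output equivalent}, and write $\Sigma\sim\Sigma'$, if they define the same map $(u,p)\mapsto y$. The model $\Sigma$ is \emph{minimal} if $\dim\Sigma\le\dim\Sigma'$ for every $\Sigma'\sim\Sigma$. An \emph{isomorphism} from $\Sigma$ to $\Sigma'$ is an invertible matrix $T$ such that $S_i'=\diag(T,I)\,S_i\diag(T^{-1},I)$ for all $i$.

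The \emph{Markov parameters} of $\Sigma$ are defined on nonempty words by
\[
h_\Sigma(i)=D_i,\qquad h_\Sigma(i_1\cdots i_k)=C_{i_k}A_{i_{k-1}}\cdots A_{i_2}B_{i_1}\quad(k\ge2),
\]
where an empty product of the $A_i$ is the identity. Iterating \eqref{eq:alpv} gives
\[
y(t)=\sum_{\tau=0}^{t}\ \sum_{i_\tau,\dots,i_t=0}^{q}
p_{i_\tau}(\tau)\cdots p_{i_t}(t)\;h_\Sigma(i_\tau\cdots i_t)\,u(\tau).
\]
This is a polynomial in the values of $u,p_1,\dots,p_q$ at times $0,\dots,t$, and different tuples $(\tau,i_\tau,\dots,i_t)$ contribute different monomials. A real polynomial function determines its coefficients, so
\begin{equation}\label{eq:markov}
\Sigma\sim\Sigma'\iff h_\Sigma=h_{\Sigma'} .
\end{equation}

\subsection{Passing between the two classes}

\begin{Definition}[ALPV model of an LFR]\label{def:read}
Let $\M$ be any LFR. We denote by $\Sigma_\M$ the ALPV model of dimension $n_0$ with coefficients
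\[
S_0=\begin{bmatrix}F_{00}&G_0\\ H_0&D\end{bmatrix},\qquad
S_i=U_iV_i\quad(i\ge1),\qquad\text{where}\quad
U_i=\begin{bmatrix}F_{0i}\\ H_i\end{bmatrix},\quad
V_i=\begin{bmatrix}F_{i0}&G_i\end{bmatrix}.
\]
\end{Definition}

The blocks $F_{ij}$ with $i,j\ge1$ play no part in this definition. If they all vanish, $\M$ is called an \emph{LPV-LFR}. In \cite{APM}, $\Sigma_\M$ is defined for LPV-LFRs only. We need it for all LFRs, because minimality refers to all of them. Since $U_i$ has $n_i$ columns and $V_i$ has $n_i$ rows,
\begin{equation}\label{eq:trivial}
\rank S_i\le n_i\qquad(i\ge1),
\end{equation}
with equality exactly when $U_i$ has full column rank and $V_i$ has full row rank.

\begin{Definition}[MR factorization \cite{APM}]
An LFR $\M$ is \emph{calculated from $\Sigma$ by matrix full rank (MR) factorization} if $\M$ is an LPV-LFR, $\Sigma_\M=\Sigma$, and equality holds in \eqref{eq:trivial} for all $i\ge1$.
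\end{Definition}

Every matrix has a full-rank factorization, so such an $\M$ exists for every $\Sigma$. Its block sizes are $\dim\Sigma,\rank S_1,\dots,\rank S_q$.

\subsection{Fewer states can give a larger LFR: a motivating example}

\begin{Example}\label{ex}
Let $q=1$ and consider the scalar model $x(t+1)=u(t)$, $y(t)=p_1(t)x(t)$. MR factorization gives the block sizes $(1,1)$. Adding two idle states which obey $z(t+1)=p_1(t)z(t)$ gives the block sizes $(3,3)$. Adding instead three idle states which obey $z(t+1)=0$ gives the block sizes $(4,1)$. All three models are equivalent. Yet the one with three states yields an LFR of dimension $6$, and the one with four states an LFR of dimension $5$.
\end{Example}

\subsection{What has to be shown}

Suppose that $\M$ is calculated from a minimal $\Sigma$ by MR factorization. To see that $\M$ is minimal, we must answer two questions in the negative.
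\begin{enumerate}
\item Can an equivalent LFR be made smaller by using nonzero blocks $F_{ij}$ with $i,j\ge1$?
\item Can an equivalent ALPV model trade additional states for smaller ranks, as happens between the two non-minimal models of Example~\ref{ex}?
\end{enumerate}

\section{Preservation of minimality, equivalence and isomorphism: the theorem and two lemmas}\label{sec:main}

\begin{Theorem}[{\cite[Theorem 4]{APM}}]\label{thm:main}
Let $\M$ and $\M'$ be calculated by MR factorization from the ALPV models $\Sigma$ and $\Sigma'$ respectively, blocks of size zero being allowed. Then:
\begin{enumerate}
\item $\Sigma$ is minimal if and only if $\M$ is minimal among all LFRs;
\item $\Sigma\sim\Sigma'$ if and only if $\M\sim\M'$;
\item $\Sigma$ and $\Sigma'$ are isomorphic if and only if $\M$ and $\M'$ are isomorphic.
\end{enumerate}
\end{Theorem}

The proof uses one lemma for each of the two questions above.

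\begin{Lemma}[Equivalence]\label{lem:equiv}
For arbitrary LFRs, $\M\sim\M'$ implies $\Sigma_\M\sim\Sigma_{\M'}$. If both are LPV-LFRs, the converse holds too.
\end{Lemma}

\begin{Lemma}[Fewest states give smallest ranks]\label{lem:rank}
If $\Sigma$ is minimal and $\Sigma'\sim\Sigma$, then $\rank S_i\le\rank S_i'$ for all $i$.
\end{Lemma}

The same count describes all minimal LPV-LFRs; compare \cite[Theorem~5]{APM}.

\begin{Corollary}\label{cor}
An LPV-LFR $\M$ is minimal if and only if $\Sigma_\M$ is minimal and $\M$ is calculated from $\Sigma_\M$ by MR factorization.
\end{Corollary}

\begin{Remark}[Positive block sizes]\label{rem:zero}
The definition of an LFR in \cite{APM} asks for $n_i\ge1$. With that convention, Theorem~\ref{thm:main} remains valid, whether or not ALPV models of dimension zero are admitted, with one exception. Part~1 can fail if $\dim\Sigma=1$ and $\Sigma$ is \emph{memoryless}, that is, equivalent to a model of dimension zero. The Appendix proves this and gives a counterexample. Allowing empty blocks thus only serves to make the statement true in this degenerate case.
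\end{Remark}

\section{Conclusion}\label{sec:conclusion}

MR factorization preserves minimality because the state dimension and the ranks of the coefficient matrices of an ALPV model are minimized simultaneously. Once an ALPV model is attached to every LFR, this fact turns the minimality statement of \cite{APM} into a comparison of block sizes. Reachability and observability of LFRs, and uniqueness of minimal realizations, are never used.

\appendix
\section*{Appendix: Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:equiv}]
Put $[0]=\epsilon$ and $[i]=i$ for $i\ge1$. For a nonempty word $w=i_1\cdots i_k$, let
\[
\varphi(w)=[i_1]\,0\,[i_2]\,0\cdots0\,[i_k].
\]
We claim that every LFR satisfies
\begin{equation}\label{eq:dict}
h_{\Sigma_\M}(w)=Y_\M(\varphi(w)).
\end{equation}
For $k=1$ this says that $D_0=D$ and $D_i=H_iG_i$ for $i\ge1$. For $k\ge2$, cut the product \eqref{eq:Y} at the $k-1$ zeros of $\varphi(w)$. By Definition~\ref{def:read}, the piece which belongs to a letter $i$ of $w$ is as follows:
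\[
\begin{array}{c|ccc}
&\text{last letter}&\text{inner letter}&\text{first letter}\\ \hline
i=0&H_0=C_0&F_{00}=A_0&G_0=B_0\\
i\ge1&H_iF_{i0}=C_i&F_{0i}F_{i0}=A_i&F_{0i}G_i=B_i
\end{array}
\]
This proves \eqref{eq:dict}, and the first assertion follows by \eqref{eq:markov}.

A word without two adjacent nonzero letters lies in the range of $\varphi$, as one sees by splitting it at its zeros. For any other word, \eqref{eq:Y} contains a factor $F_{ij}$ with $i,j\ge1$. Hence, for an LPV-LFR, $Y_\M$ vanishes outside the range of $\varphi$. By \eqref{eq:dict} it is then determined by $h_{\Sigma_\M}$, and \eqref{eq:markov} gives the converse.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
For a nonempty word $w=i_1\cdots i_k$, put
\[
b(w)=A_{i_k}\cdots A_{i_2}B_{i_1},\qquad c(w)=C_{i_k}A_{i_{k-1}}\cdots A_{i_1}.
\]
The span of the columns of all $b(w)$ is invariant under every $A_i$ and contains the columns of every $B_i$. The common kernel of all $c(w)$ is invariant under every $A_i$ and is annihilated by every $C_i$. Restricting $\Sigma$ to the first subspace, or passing to the quotient by the second, therefore leaves the outputs unchanged. Since $\Sigma$ is minimal, the first subspace is $\mathbb{R}^{\NX}$ and the second is zero.

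We can thus choose a finite set $W$ of nonempty words such that the block row $R=(b(w))_{w\in W}$ is surjective and the block column $O=(c(v))_{v\in W}$ is injective. Form $R'$ and $O'$ from $\Sigma'$ with the same set $W$. Then
\begin{equation}\label{eq:hankel}
\begin{bmatrix}O&0\\0&I\end{bmatrix}S_i\begin{bmatrix}R&0\\0&I\end{bmatrix}
=\begin{bmatrix}OA_iR&OB_i\\ C_iR&D_i\end{bmatrix}
=\begin{bmatrix}O'&0\\0&I\end{bmatrix}S'_i\begin{bmatrix}R'&0\\0&I\end{bmatrix}.
\end{equation}
Indeed, the middle matrix consists of the Markov parameters $h_\Sigma(wiv)$, $h_\Sigma(iv)$, $h_\Sigma(wi)$ and $h_\Sigma(i)$ with $v,w\in W$, and these are the same for $\Sigma'$ by \eqref{eq:markov}. The left side of \eqref{eq:hankel} has the same rank as $S_i$, and the right side has rank at most $\rank S_i'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{1)} Let $\Sigma$ be minimal, and let $\hat\M\sim\M$ be any LFR, with block sizes $\hat n_i$. By Lemma~\ref{lem:equiv}, the model $\hat\Sigma=\Sigma_{\hat\M}$ is equivalent to $\Sigma$. Minimality of $\Sigma$, Lemma~\ref{lem:rank} and \eqref{eq:trivial} give
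\[
n_0\le\hat n_0,\qquad n_i=\rank S_i\le\rank\hat S_i\le\hat n_i\quad(i\ge1).
\]
Summing, we get $\dim\M\le\dim\hat\M$.

Conversely, let $\M$ be minimal. Choose $\hat\Sigma\sim\Sigma$ of least dimension, and calculate $\hat\M$ from it by MR factorization. Lemma~\ref{lem:equiv} gives $\hat\M\sim\M$, so $\dim\M\le\dim\hat\M$. Lemma~\ref{lem:rank} gives $\hat n_i\le n_i$ for all $i\ge1$. Hence $n_0\le\hat n_0$, and $\Sigma$ is minimal.

\textbf{2)} This is Lemma~\ref{lem:equiv}, since $\M$ and $\M'$ are LPV-LFRs with $\Sigma_\M=\Sigma$ and $\Sigma_{\M'}=\Sigma'$.

\textbf{3)} For an invertible $T_0$, write $P=\diag(T_0,I_{\NY})$ and $Q=\diag(T_0^{-1},I_{\NU})$. As $F_{ij}$ and $F'_{ij}$ vanish for $i,j\ge1$, invertible matrices $T_0,\dots,T_q$ form an isomorphism from $\M$ to $\M'$ exactly when
\begin{equation}\label{eq:iso}
S_0'=PS_0Q,\qquad U_i'=PU_iT_i^{-1},\qquad V_i'=T_iV_iQ\qquad(i\ge1).
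\end{equation}
These equations imply $S_i'=PS_iQ$ for all $i$, so $T_0$ is an isomorphism from $\Sigma$ to $\Sigma'$.

Conversely, let $T_0$ be an isomorphism from $\Sigma$ to $\Sigma'$. Then $S_0'=PS_0Q$, and for $i\ge1$ we have two full-rank factorizations $S_i'=U_i'V_i'=(PU_i)(V_iQ)$. The columns of $U_i'$ and those of $PU_i$ are two bases of the image of $S_i'$, so $PU_i=U_i'T_i$ with $T_i$ invertible. Cancelling the injective factor $U_i'$ gives $V_i'=T_iV_iQ$, and \eqref{eq:iso} holds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Sufficiency is part~1 of Theorem~\ref{thm:main}. Let $\M$ be minimal, and calculate $\hat\M$ from $\Sigma_\M$ by MR factorization. Then $\hat\M\sim\M$ by Lemma~\ref{lem:equiv}, while $\hat n_0=n_0$ and $\hat n_i=\rank S_i\le n_i$ for $i\ge1$. Minimality forces equality. So $\M$ is itself calculated by MR factorization, and $\Sigma_\M$ is minimal by Theorem~\ref{thm:main}.
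\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:zero}]
Parts 2 and 3 do not depend on the convention. For part~1, assume that all $n_i\ge1$ and that $\Sigma$ is not a memoryless model of dimension one. An empty state space or block can be padded to size one with zero entries, without changing the input-output map or the formal input-output map. In particular, minimality of $\Sigma$ means the same whether or not dimension zero is admitted.

If $\Sigma$ is minimal, then $\M$ is minimal among all LFRs, hence among those with positive block sizes. For the converse, pad the empty blocks of $\hat\M$ in the proof of part~1. The inequalities $\hat n_i\le n_i$ for $i\ge1$ persist, and we obtain $\dim\Sigma\le\max(\dim\hat\Sigma,1)$. Our assumption now rules out $\dim\hat\Sigma=0$, so $\Sigma$ is minimal.

To see that the exception is necessary, take $q=\NX=\NU=\NY=1$, $S_0=0$ and $S_1=\diag(a,1)$ with $a\in\{0,1\}$. Both models realize $y=p_1u$ with one state, so either both are minimal or neither is. Their LFRs are equivalent and have block sizes $(1,1)$ and $(1,2)$. Exactly one of them is minimal among LFRs with positive block sizes.
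\end{proof}

\end{document}
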